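# Exact retractions without matrix inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much sequential computation it takes to move on the manifold of $n\times p$ matrices with orthonormal columns without leaving it. The usual retractions invert, factorize or exponentiate a matrix, and infeasible methods such as the landing algorithm were introduced on the premise that this cannot be avoided. We show that it can. For fixed $\delta>0$ and $n\ge p^{1+\delta}$, we construct an exact retraction that uses a *constant number of matrix products*, $O(np^2)$ flops and $O(p)$ scalar divisions. On the orthogonal group, the construction takes $O(\sqrt{\log p})$ rounds of matrix products, and gradient descent keeps its usual rate with dimension-free constants. We also prove lower bounds for algorithms with at most $p^{2-\gamma}$ non-polynomial scalar operations. The exponential, Cayley, polar and QR retractions need $\Omega(\log p)$ rounds. Every retraction that remains valid for noncommuting entries needs an unbounded number of rounds when $n=p^{1+o(1)}$. For this class, the condition $n\ge p^{1+\delta}$ is therefore sharp, and leaving the orthogonal group provably saves rounds.

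## 1 Introduction

Let $\mathcal S_{n,p}=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}$ be the Stiefel manifold, and let $\mathcal O_p=\mathcal S_{p,p}$. The problem

$$\min_{X\in\mathcal S_{n,p}}f(X)\tag{1}$$

covers principal and independent component analysis, as well as the training of networks with orthogonal weights. Riemannian algorithms solve it by choosing a tangent direction and mapping it to the manifold with a *retraction* [3].

The standard retractions rely on a matrix inverse, square root, exponential or QR factorization, which parallelize less well than matrix products. Even the CWY parametrization, designed for parallel hardware, inverts a triangular matrix [17]. Ablin and Peyré proved that no retraction on $\mathcal O_p$ is polynomial [1, Proposition 3], and inferred that heavier linear algebra is unavoidable. Their landing algorithm therefore gives up feasibility. It takes three matrix products per step and has the convergence rate of Riemannian gradient descent [2]. The cost of retractions motivates other infeasible methods too [12, 16, 20, 22].

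However, the argument against polynomials says nothing once a single scalar division is allowed. Gaussian elimination itself consists of products and scalar divisions. What makes it slow is that they form a long dependent chain. The real question is how many *rounds* of matrix products exact feasibility requires. Parallel inversion [10] gives $O(\log p)$. To our knowledge, no better upper bound and no unbounded lower bound were known.

In this work, we introduce the **padding retraction**. To make the columns of a matrix orthogonal, we leave its entries untouched and append new rows that cancel the inner products. We show that $d\,p^{1+1/d}$ rows and $O(d)$ products essentially suffice. Orthogonal columns define a reflection in closed form, and we combine a few such reflections so that the appended rows cancel to first order. The result is a retraction on the original manifold, with no extra state.

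Table 1 summarizes our results. On tall matrices, an exactly feasible step costs the same as a landing step up to a constant factor. On square matrices it takes fewer rounds than any of the four standard retractions, but for noncommutative algorithms it takes more than landing.

| Step | $n\ge p^{1+\delta}$ | $n=p$ |
|---|---|---|
| Landing (infeasible) [1, 2] | $O(1)$ | $O(1)$ |
| Exponential, Cayley, polar, QR (Theorem 3) | $\Omega(\log p)$ | $\Omega(\log p)$ |
| **Padding retraction** (Theorems 1 and 2) | $O(1)$ | $O(\sqrt{\log p})$ |
| Any noncommutative retraction (Theorem 4) | – | $\Omega(\log\log p)$ |

*Table 1: Rounds of matrix products per step. The lower bounds allow $p^{2-\gamma}$ non-polynomial scalar operations, for any fixed $\gamma>0$.*

Several ingredients are classical. Completing a matrix to an isometry is the idea of dilation theory [14], and one level of our padding is a block version of factor-width-two decompositions [6]. Products of two reflections in an enlarged space are used in quantum walks [21]. Closest in purpose are splitting methods, which approximate an exponential by many exactly orthogonal low-rank factors [9]. The new points are the recursive padding, which handles factors of rank almost $n$ in bounded depth, its conversion into a retraction, and the lower bounds.

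Section 2 recalls retractions and defines the cost model. Section 3 builds and analyzes the padding retraction. Section 4 proves the lower bounds.

**Notation.** The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. For $U,W\in\mathbb R^{n\times r}$, we write $U\wedge W=UW^\top-WU^\top$. Logarithms are in base 2.

Short proofs follow their statements. Three longer ones are in the appendix.

## 2 Preliminaries

### 2.1 Retractions on the Stiefel manifold

The tangent space at $X$ is $\mathcal T_X=\{\xi\mid X^\top\xi+\xi^\top X=0\}$, of dimension $m=np-p(p+1)/2$. A retraction is a smooth map $(X,\xi)\mapsto\mathcal R(X,\xi)\in\mathcal S_{n,p}$ such that $\mathcal R(X,\xi)=X+\xi+O(\|\xi\|^2)$. Every tangent vector is produced by a skew-symmetric matrix:

$$\xi=AX,\qquad A=U\wedge X,\qquad U=\left(I_n-\tfrac12XX^\top\right)\xi.\tag{2}$$

Here $\|U\|\le\|\xi\|$ and $\|A\|\le2\|\xi\|$. When $n=p$, we have $A=\xi X^\top$. Table 2 recalls the standard choices.

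| Name | $\mathcal R(X,\xi)$ |
|---|---|
| Exponential | $\exp(A)X$ |
| Cayley | $(I-A/2)^{-1}(I+A/2)X$ |
| Polar | $(X+\xi)(I+\xi^\top\xi)^{-1/2}$ |
| QR | Q factor of $X+\xi$ |

*Table 2: The four standard retractions.*

### 2.2 Counting rounds

An algorithm is a fixed sequence of operations in exact real arithmetic, of three kinds:

- affine operations with constant coefficients, such as sums, transposes, masks and entrywise rescalings;
- matrix products;
- *non-polynomial* scalar operations, such as reciprocals and square roots.

Its number of **rounds** is the largest number of products in a chain of dependent operations. Flops are counted with the classical matrix product, and include the affine operations.

Fix $X$, and consider an algorithm with $L$ rounds and $s$ non-polynomial operations. Let $\sigma_1(\xi),\dots,\sigma_s(\xi)$ be the results of these operations, which we assume analytic at $\xi=0$. A round at most doubles degrees, so

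$$\mathcal R(X,\xi)=P\big(\xi,\sigma_1(\xi),\dots,\sigma_s(\xi)\big),\qquad \deg P\le D:=2^L,\tag{3}$$

for a matrix of polynomials $P$. Our lower bounds use only this form, with arbitrary $\sigma_j$. Some limit on $s$ is then necessary, since for $s=np$ the $\sigma_j$ could be the output itself. Gaussian elimination and Gram–Schmidt need only $s=O(p)$.

## 3 The padding retraction

Throughout this section, $d\ge1$, $t\ge2$ and $r\ge 1$ are integers such that

$$r\le t^d\qquad\text{and}\qquad n\ge3dtr.\tag{4}$$

### 3.1 Orthogonalization by padding

If two columns have inner product $g$, appending the row $(1,-g)$ makes them orthogonal. Treating every pair in this way takes about $r^2/2$ rows. We instead divide the columns into $t$ classes and cancel all inner products between different classes at once. This changes the inner products within each class, and we treat those recursively.

Label the $r$ columns by distinct words of $d$ digits in $\{0,\dots,t-1\}$. Let $\Pi_{\ell,b}$ be the diagonal projector on the columns whose $\ell$-th digit is $b$, and let $\Pi_{\ell,<b}=\sum_{a<b}\Pi_{\ell,a}$. For $M\in\mathbb R^{n\times r}$, set $G_0=I_r+M^\top M$. For $\ell=1,\dots,d$ and $1\le b<t$, define

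$$\boxed{\;B_{\ell,b}=\Pi_{\ell,<b}\left(I_r-G_{\ell-1}\Pi_{\ell,b}\right),\qquad G_\ell=G_{\ell-1}+\sum_{b=1}^{t-1}B_{\ell,b}^\top B_{\ell,b}.\;}\tag{5}$$

The **padding** $B(M)$ is the vertical stack of $I_r$ and all the $B_{\ell,b}$. It has at most $dtr$ rows, and it is a polynomial function of $M^\top M$.

**Proposition 1 (Padding orthogonalizes).** *The matrix $\Delta(M):=M^\top M+B(M)^\top B(M)=G_d$ is diagonal, with diagonal entries at least 1. Given $M^\top M$, both $B(M)$ and $\Delta(M)$ are computed with $d$ products of $r\times r$ matrices.*

*Proof.* Fix $\ell$, drop it from the projectors, and write $G=G_{\ell-1}$. Then

$$B_{\ell,b}^\top B_{\ell,b}=\Pi_{<b}-\Pi_{<b}G\Pi_b-\Pi_bG\Pi_{<b}+\Pi_bG\Pi_{<b}G\Pi_b .$$

Summed over $b$, the two middle terms cancel every block $\Pi_aG\Pi_b$ with $a\ne b$. Hence

$$G_\ell=\sum_{b=0}^{t-1}\Big(\Pi_{<b}+\Pi_b\,(G+G\Pi_{<b}G)\,\Pi_b\Big).\tag{6}$$

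This matrix commutes with the projectors of level $\ell$. It also commutes with those of earlier levels if $G$ does. By induction $G_d$ commutes with all the projectors, so it is diagonal. By (5), $G_d\succeq I_r$.

For the cost, $N=\sum_b\Pi_{<b}G\Pi_b$ is a masked copy of $G$. The quadratic terms in (6) are the blocks $\Pi_bN^\top N\Pi_b$, so each level needs one product. ∎

### 3.2 From padded columns to rotations

Divide the $n$ row indices into three groups $S_1,S_2,S_3$, each of size at least $dtr$. Suppose that $M$ vanishes on a designated group. Let $V(M)\in\mathbb R^{n\times r}$ be $M$ with $B(M)$ written in fixed rows of that group. Then $V(M)^\top V(M)=\Delta(M)$, so

$$H(M)=I_n-2\,V(M)\,\Delta(M)^{-1}V(M)^\top\tag{7}$$

is symmetric and exactly orthogonal. We call it a reflection. Its only non-polynomial operations are $r$ reciprocals of numbers that are at least 1.

A pair $(U,W)$ of $n\times r$ matrices is **elementary** if $W^\top U=0$ and both matrices vanish on a common designated group. For such a pair, let $\tilde U=\frac14U\Delta(W)$ and

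$$\Theta(U,W)=H(W+\tilde U)\,H(W)\,H(-W)\,H(-W+\tilde U)\in\mathcal O_n.\tag{8}$$

**Proposition 2 (The padding cancels).** *For fixed $W$, we have $\Theta(U,W)=I_n+U\wedge W+O(\|U\|^2)$.*

*Proof.* Let $V_\pm=V(\pm W)$. The Gram matrix of $\pm W+\tilde U$ is $W^\top W+\tilde U^\top\tilde U$. Adding $\tilde U$ therefore changes $B$ and $\Delta$ only at second order, and

$$H(\pm W+\tilde U)=H(\pm W)-\tfrac12\left(UV_\pm^\top+V_\pm U^\top\right)+O(\|U\|^2).$$

We have $V_\pm^\top H(\pm W)=-V_\pm^\top$. Since $U^\top V_\pm=0$, we also have $U^\top H(\pm W)=U^\top$. Thus

$$H(\pm W+\tilde U)\,H(\pm W)=I_n+\tfrac12\,U\wedge V_\pm+O(\|U\|^2).$$

The matrix $\Theta$ is this product for the sign $+$, times the transpose of this product for the sign $-$. Its linear term is $\frac12U\wedge(V_+-V_-)$. Finally $B(W)=B(-W)$, so $V_+-V_-=2W$. ∎

### 3.3 Arbitrary directions

The pair $(U,X)$ in (2) is not elementary in general. We split it into a number of elementary pairs that depends only on $d$.

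**Proposition 3 (Splitting).** *Let $U,W\in\mathbb R^{n\times r}$ with $\|W\|_2\le1$. There are elementary pairs $(U_i,W_i)$ such that*

$$U\wedge W=\sum_{i=1}^{6d+12}U_i\wedge W_i,\qquad\|W_i\|_2\le\frac1{8d},\qquad\|U_i\|\le48\,dt\,\|U\|.$$

*Each $U_i$ is linear in $U$, and $W_i$ does not depend on $U$. The pairs are computed with three matrix products and affine operations.*

*Proof.* We use the following identity. Suppose that $F^\top F=I_r$ and $F^\top U=F^\top W=0$, and let $K=W^\top U$. Expanding the right-hand side gives

$$U\wedge W=\tfrac12(U-FK)\wedge(W+F)+\tfrac12(U+FK)\wedge(W-F)+F(K-K^\top)F^\top.\tag{9}$$

Moreover $(W\pm F)^\top(U\mp FK)=K-K=0$.

Let $U^a$ and $W^a$ keep only the rows in $S_a$, so that $U\wedge W=\sum_{a,b}U^a\wedge W^b$. The six pairs with $a\ne b$ are elementary.

For $a=b$, take the columns of two matrices $F,F'$ to be $2r$ distinct coordinate vectors of another group. Apply (9) to $(U^a,W^a)$ and $F$. This gives two elementary pairs, which vanish on the third group. It leaves a remainder $F\Omega F^\top$, with $\Omega$ skew-symmetric and $\|\Omega\|\le2\|U\|$.

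Write $\Omega=\sum_{\ell=1}^d\Omega_\ell$, where $\Omega_\ell$ keeps the entries $(i,j)$ whose labels first differ at digit $\ell$. Fix $\ell$. Let $\Gamma$ be diagonal with entries $\gamma_i=1+i_\ell/t$, where $i_\ell$ is the $\ell$-th digit of column $i$. On the entries kept by $\Omega_\ell$, set

$$Z_{ij}=\frac{\Omega_{ij}}{\gamma_i/\gamma_j-\gamma_j/\gamma_i},$$

and set $Z_{ij}=0$ elsewhere. The denominator has absolute value $|\gamma_i-\gamma_j|(\gamma_i^{-1}+\gamma_j^{-1})\ge1/t$. So $Z$ is symmetric, $\|Z\|\le2t\|U\|$, and

$$(F\Gamma Z)\wedge(F\Gamma^{-1})=F\left(\Gamma Z\Gamma^{-1}-\Gamma^{-1}Z\Gamma\right)F^\top=F\Omega_\ell F^\top.$$

Apply (9) to this pair and $F'$. Now $K=Z$ is symmetric, so we get two elementary pairs and no remainder.

In total there are $6+3(2+2d)$ pairs, with $\|W_i\|_2\le2$ and $\|U_i\|\le3t\|U\|$. To finish, multiply each $U_i$ by $16d$ and divide each $W_i$ by $16d$. ∎

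We now multiply the elementary rotations. As in geometric integration [13], we compose a half step with its adjoint to reach second order.

> **Algorithm 1: Padded exponential**
>
> **Input:** $A=\sum_{k=1}^qU^{(k)}\wedge W^{(k)}$, with $n\times r$ factors and $\|W^{(k)}\|_2\le1$.
>
> 1. Split all $q$ terms into elementary pairs $(U_i,W_i)$ by Proposition 3.
> 2. Let $\Phi(z)=\prod_i\Theta(zU_i,W_i)$, in a fixed order.
> 3. Compute, in parallel over $i$, the factors $V,\Delta$ of the reflections in $\Phi(\frac12)$ and $\Phi(-\frac12)$.
>
> **Return:** $Q=\Phi(\frac12)\,\Phi(-\frac12)^\top$, as a product of $\nu=8q(6d+12)$ reflections.

Step 3 takes $O(d)$ rounds. Each reflection costs $O(d)$ products, $r$ reciprocals, and $O(nr^2+dr^3)=O(nr^2)$ flops. The output is rational in the input, has no real pole, and is orthogonal for steps of any length.

**Proposition 4 (Accuracy).** *There is an absolute constant $c\ge2$ such that, if $u=\max_k\|U^{(k)}\|\le(qdt)^{-c}$, then*

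$$\|Q-\exp(A)\|\le(qdt)^c\,u^3.$$

The proof, in Appendix A.1, bounds the reflections for complex $z$ and applies the Schwarz lemma. The constant does not involve $n$ or $r$.

### 3.4 Tall matrices: a constant number of products

**Theorem 1 (Stiefel manifold).** *Suppose that $t^d\ge p$ and $n\ge3dtp$. There is a rational retraction $\mathcal R$ on $\mathcal S_{n,p}$, defined for all tangent vectors, that is computed with $O(d^2)$ matrix products in $O(d)$ rounds and $O(d\,np^2)$ flops. Its only non-polynomial operations are $O(dp)$ scalar reciprocals. It satisfies*

$$\|\mathcal R(X,\xi)-X-\xi\|\le3\|\xi\|^2\qquad\text{whenever }\|\xi\|\le(dt)^{-c}.$$

*Proof.* Run Algorithm 1 with $q=1$ and $r=p$ on the pair $(U,X)$ of (2). Set $\mathcal R(X,\xi)=QX$, applying the $O(d)$ reflections to $X$ one after the other in the factored form (7). This gives the stated costs.

Since $A$ is skew-symmetric, $\|\exp(A)-I-A\|\le\frac12\|A\|^2\le2\|\xi\|^2$. On the stated ball, Proposition 4 gives $\|Q-\exp(A)\|\le\|\xi\|^2$. We conclude with $AX=\xi$. ∎

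Now fix $\delta>0$ and an integer $d\ge2/\delta$, and take $t=\lceil p^{1/d}\rceil$. For large $p$ we have $3dt\le p^\delta$. Hence **for $n\ge p^{1+\delta}$, the number of matrix products is bounded in terms of $\delta$ alone.**

### 3.5 Square matrices

On $\mathcal O_p$, one reflection can only handle about $p/(dt)$ columns. The padding takes $O(d)$ rounds, and multiplying the reflections in a tree takes $O(\log(dt))$ more. Under the constraint $t^d\ge p$, these two costs balance at $d\approx\sqrt{\log p}$.

**Theorem 2 (Orthogonal group).** *For all large $p$, there is a rational retraction $\mathcal R$ on $\mathcal O_p$, defined for all tangent vectors, that is computed in $O(\sqrt{\log p})$ rounds and $O(p^3\sqrt{\log p})$ flops. Its only non-polynomial operations are $O(p\sqrt{\log p})$ scalar reciprocals. For skew-symmetric $A$ with $\|A\|\le1$,*

$$\|\mathcal R(X,AX)-\exp(A)X\|\le\|A\|^3.$$

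*Proof.* Take $d=\lceil\sqrt{\log p}\,\rceil$, $t=2^d$ and $r=\lfloor p/(3dt)\rfloor$. For large $p$ we have $r\ge1$, condition (4) holds with $n=p$, and $q=\lceil p/r\rceil=O(dt)$.

Cut $I_p$ into $q$ blocks $W^{(k)}$ of $r$ columns, completing the last with zero columns. Then $A=\sum_k(\frac12AW^{(k)})\wedge W^{(k)}$.

We use scaling and squaring [18]. Let $j$ be the least integer with $2^j\ge(qdt)^c$, so that $j=O(d)$. Let $Q$ be the output of Algorithm 1 for $A/2^j$, and set $\mathcal R(X,AX)=Q^{2^j}X$. By orthogonality and Proposition 4, for $\|A\|\le1$,

$$\|Q^{2^j}-\exp(A)\|\le2^j\,\|Q-\exp(A/2^j)\|\le4^{-j}(qdt)^c\|A\|^3\le\|A\|^3.$$

It remains to count operations. There are $\nu=O(d^2t)$ reflections, and $\nu r=O(dp)$. Their factors take $O(d)$ rounds, $O(dp)$ reciprocals and $O(dp^2r)$ flops.

Write each reflection as $I+YZ^\top$, and merge neighbors by the WY rule [5]:

$$(I+Y_1Z_1^\top)(I+Y_2Z_2^\top)=I+\big[\,Y_1,\;Y_2+Y_1(Z_1^\top Y_2)\,\big]\big[\,Z_1,\;Z_2\,\big]^\top.$$

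At width $w$ there are $O(dp/w)$ parallel merges, each costing $O(pw^2)$ flops. The width reaches $p$ after $O(d)$ rounds and $O(dp^3)$ flops. This leaves $O(d)$ factors, which we multiply as dense matrices. These products and the $j$ squarings take another $O(d)$ rounds and $O(dp^3)$ flops. ∎

With binary arithmetic operations, a round has parallel time $O(\log p)$. The retraction thus runs in parallel time $O(\log^{3/2}p)$, compared with $O(\log^2p)$ for parallel matrix inversion [10].

### 3.6 Global convergence

The standard analysis of Riemannian gradient descent [8] applies to both retractions. Let $\varrho=(dt)^{-c}$ for Theorem 1 and $\varrho=\frac13$ for Theorem 2. Let $\operatorname{Grad}f(X)$ be the orthogonal projection of $\nabla f(X)$ on $\mathcal T_X$.

**Proposition 5 (Feasible gradient descent).** *Suppose that $\nabla f$ is $\beta$-Lipschitz on the convex hull of $\mathcal S_{n,p}$, and that $\|\nabla f\|\le g$ on $\mathcal S_{n,p}$. Let $f^*$ be the value of (1). Iterate*

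$$X_{k+1}=\mathcal R\big(X_k,-\eta_k\operatorname{Grad}f(X_k)\big),\qquad\eta_k=\min\left(\frac1{6g+4\beta},\;\frac\varrho{\|\operatorname{Grad}f(X_k)\|}\right).$$

*Then the number of iterations before $\|\operatorname{Grad}f(X_k)\|\le\varepsilon$ is at most*

$$2\big(f(X_0)-f^*\big)\max\left(\frac{6g+4\beta}{\varepsilon^2},\;\frac1{\varrho\,\varepsilon}\right).$$

*Proof.* For $\|\xi\|\le\varrho$, both retractions satisfy $\|\mathcal R-X-\xi\|\le3\|\xi\|^2$ and $\|\mathcal R-X\|\le2\|\xi\|$. Hence

$$f(\mathcal R(X,\xi))\le f(X)+\langle\operatorname{Grad}f(X),\xi\rangle+(3g+2\beta)\|\xi\|^2.$$

Each step therefore decreases $f$ by at least $\frac12\eta_k\|\operatorname{Grad}f(X_k)\|^2$. Summing gives the result. ∎

On $\mathcal O_p$, this bound is dimension-free. On tall matrices the $\varepsilon^{-2}$ term is dimension-free. The $\varepsilon^{-1}$ term carries a factor $O(p^{c/d})$, whose exponent can be made arbitrarily small with a constant $d$.

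## 4 Lower bounds

### 4.1 The standard retractions

No way of evaluating the retractions of Table 2 can match Theorems 1 and 2.

**Theorem 3 (Standard retractions are deep).** *Let $n\ge p\ge2$. An algorithm with $L$ rounds and $s$ non-polynomial operations that computes a retraction of Table 2 exactly satisfies*

$$s\,(2^{L+1}+2)^3\ge\lfloor p/2\rfloor^2.$$

*In particular, if $s\le p^{2-\gamma}$, then $L\ge\frac\gamma3\log p-O(1)$.*

The proof, in Appendix A.2, restricts (3) to a complex cone on which the $\sigma_j$ are constant to high order. A Taylor coefficient of the retraction must vanish there, and this forces the cone to have large codimension.

### 4.2 Can a retraction match the landing algorithm?

We now bound all retractions at once, for algorithms that do not rely on the commutativity of the entries.

Fix $X$ and a basis $\xi_1,\dots,\xi_m$ of $\mathcal T_X$, and write $\xi(x)=\sum_ix_i\xi_i$. Regard the $x_i$ as noncommuting indeterminates. On real formal power series in the $x_i$, let $*$ be the linear map that reverses words. On matrices of series, $*$ also transposes.

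**Definition 1.** A *noncommutative retraction* with $L$ rounds and $s$ non-polynomial operations is a matrix $R=P(x,\sigma,\sigma^*)$ such that

$$R^*R=I_p,\qquad R=X+\xi(x)+(\text{terms of degree at least }2).$$

Here $\sigma=(\sigma_1,\dots,\sigma_s)$ are arbitrary power series, and $P$ is an $n\times p$ matrix of noncommutative polynomials of degree at most $2^L$.

This is (3) for an algorithm that stays correct when the coordinates of $\xi$ are replaced by symmetric blocks. The Cayley retraction by Gaussian elimination has this property, and so does the QR retraction by Gram–Schmidt.

The padding retractions have it too. Identity (6) and the orthogonality of (7) never exchange two variable factors. The diagonal entries of $\Delta$ have constant term at least 1, so they are invertible series. The linear term of the output does not depend on commutativity.

**Theorem 4 (Every noncommutative retraction).** *Let $n\ge2$ and $D=2^L$. A noncommutative retraction on $\mathcal S_{n,p}$ satisfies*

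$$s\left\lceil\frac{8Dn}p\right\rceil^{2D}\ge\frac{np}8.$$

The case $s=0$ is the noncommutative form of the proposition of Ablin and Peyré. For larger $s$, the theorem locates the threshold.

**Corollary 1 (Sharp threshold).** *Fix $\gamma\in(0,1)$, and consider noncommutative retractions with $s\le p^{2-\gamma}$ as $p\to\infty$.*

1. *A bounded number of rounds is achievable if and only if $\liminf\frac{\log n}{\log p}>1$.*
2. *On $\mathcal O_p$, at least $(1-o(1))\log\log p$ rounds are needed.*

*Proof.* Theorem 4 gives $\lceil8Dn/p\rceil^{2D}\ge p^\gamma/8$. For bounded $D$, this forces $n/p$ to grow at least like a fixed power of $p$. The converse is Theorem 1. For $n=p$, the inequality gives $D=\Omega(\log p/\log\log p)$. ∎

The landing field on $\mathcal O_p$ takes two rounds and no non-polynomial operation. It is thus separated from every retraction of this class.

To prove Theorem 4, we substitute matrices for the $x_i$ so that all the $\sigma_j$ become constant. The retraction then becomes a polynomial. Symmetric matrices cannot achieve this, as the example $\sigma_1=\sum_ix_i^2$ shows. We use matrices that are self-adjoint for an indefinite form with few positive directions.

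**Proposition 6 (Freezing the non-polynomial operations).** *Let $n\ge 2$, let $k\ge8D$ be an integer, and suppose that $s\,k^{2D}<np/8$. For some integer $v\ge1$, there are real $kv\times kv$ matrices $\Sigma,T_1,\dots,T_m$ such that:*

1. *$\Sigma$ is symmetric and invertible with exactly $v$ positive eigenvalues, and every $\Sigma T_i$ is symmetric;*
2. *the homogeneous parts of degree $1,\dots,2D$ of every $\sigma_j$ vanish at $T$;*
3. *$\operatorname{rank}\sum_i\xi_i\otimes T_i>kvp/8$.*

The $T_i$ are weighted non-backtracking matrices of a graph of large girth (Appendix A.3). That such matrices are self-adjoint for an indefinite form is familiar in spectral graph theory [7].

We also need a quantitative version of the fact that a polynomial isometry is constant. It is in the spirit of the theory of $J$-unitary matrix functions [4], and we prove it directly.

**Proposition 7 (Polynomial isometries have low rank).** *Let $J$ be a real invertible symmetric matrix with $w$ positive eigenvalues. Let $F(\tau)=\sum_{j=0}^DF_j\tau^j$ be a real matrix polynomial such that $F(\tau)^\top JF(\tau)$ is a constant matrix $C$. Then $\operatorname{rank}F_1\le Dw$.*

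*Proof.* For $\ell\ge1$, consider the finite sums $z(\tau)=\sum_{j\ge\ell}z_j\tau^{-j}$ with real vector coefficients. Let $\mathcal P_\ell$ be the vector space formed by the polynomial parts of the products $F(\tau)z(\tau)$. Then $\mathcal P_{D+1}=0$. Taking $z=z_1\tau^{-1}$ and reading the constant term gives $\dim\mathcal P_1\ge\operatorname{rank}F_1$.

The linear map $h\mapsto(h(\tau)-h(0))/\tau$ sends $\mathcal P_\ell$ into $\mathcal P_{\ell+1}$. An element of its kernel is a constant vector $y=\lim_{\tau\to\infty}F(\tau)z(\tau)$, so

$$y^\top Jy=\lim_{\tau\to\infty}z(\tau)^\top Cz(\tau)=0.$$

The kernel therefore meets the negative eigenspace of $J$ only at $0$, and has dimension at most $w$. Hence $\dim\mathcal P_\ell\le\dim\mathcal P_{\ell+1}+w$, and $\dim\mathcal P_1\le Dw$. ∎

*Proof of Theorem 4.* Suppose that the inequality fails. Apply Proposition 6 with $k=\lceil8Dn/p\rceil$, and substitute $x_i=\tau T_i$, working modulo $\tau^{2D+1}$.

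By item 1, the map $*$ becomes $Y\mapsto\Sigma^{-1}Y^\top\Sigma$. By item 2, both $\sigma_j$ and $\sigma_j^*$ become $\sigma_j(0)I$. So $R$ becomes the polynomial $F(\tau)=P(\tau T,\sigma(0),\sigma(0))$, which has degree at most $D$ and linear coefficient $F_1=\sum_i\xi_i\otimes T_i$.

The identity $R^*R=I_p$ becomes

$$F(\tau)^\top(I_n\otimes\Sigma)\,F(\tau)=I_p\otimes\Sigma.$$

It holds modulo $\tau^{2D+1}$, and hence exactly, because both sides have degree at most $2D$. Proposition 7 gives $\operatorname{rank}F_1\le Dnv\le kvp/8$. This contradicts item 3. ∎

**Discussion.** Exact feasibility does not require inverting, factorizing or exponentiating a matrix. For noncommutative algorithms with few divisions, it fits in a bounded number of rounds precisely when $n\ge p^{1+\Omega(1)}$.

These results concern exact arithmetic. Our constants are large, and we make no claim about running time or rounding errors. When orthogonality is only needed to precision $\varepsilon$, $O(\log\log\frac1\varepsilon)$ Newton–Schulz steps suffice from a nearby point.

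Two questions remain open. The optimal number of rounds on $\mathcal O_p$ lies between the orders $\log\log p$ and $\sqrt{\log p}$ for noncommutative algorithms, and we have not closed this gap. We also do not know whether Theorem 4 extends to algorithms that exploit commutativity.

## A Proofs

### A.1 Proof of Proposition 4

Let $\kappa=dt\ge2$, and assume $u>0$, since $u=0$ gives $Q=I$. We extend (5)–(8) to complex matrices, with transposition and no conjugation. Identity (6) still holds, and $\Delta$ is still diagonal.

**One reflection.** Let $(U,W)$ be an elementary pair with $\|W\|_2\le1/(8d)$. Let $Y$ be a complex multiple of $\tilde U$ with $y=\|Y\|\le1/(8d)$. We compare $M=\pm W+Y$ with $M'=\pm W$. Primes denote quantities attached to $M'$.

Write $G_\ell=C_\ell+E_\ell$, where $C_\ell$ is the value of $G_\ell$ at $M=0$. By (6), $C_\ell$ is diagonal with entries in $[1,\kappa]$, and

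$$E_0=W^\top W+Y^\top Y,\qquad E_\ell=\sum_b\Pi_{\ell,b}\big(E_{\ell-1}+E_{\ell-1}\Pi_{\ell,<b}E_{\ell-1}\big)\Pi_{\ell,b}.$$

We have $\|E_0\|_2\le\alpha:=1/(32d^2)$. The sum is block diagonal, so $\|E_\ell\|_2\le\|E_{\ell-1}\|_2+\|E_{\ell-1}\|_2^2$. By induction,

$$\|E_\ell\|_2\le\alpha+4\ell\alpha^2\le2\alpha,$$

and the same holds for $E'_\ell$.

Subtract the two recursions, and use $\sum_b\|\Pi_{\ell,b}N\|^2=\sum_b\|N\Pi_{\ell,b}\|^2=\|N\|^2$ for $N=E_{\ell-1}-E'_{\ell-1}$. This gives

$$\|E_\ell-E'_\ell\|\le(1+4\alpha)\|E_{\ell-1}-E'_{\ell-1}\|\le(1+4\alpha)^dy^2\le2y^2.$$

By (5), the padding rows of each level change by at most $2y^2$ in Frobenius norm. Hence

$$\|V-V'\|\le y+2\sqrt d\,y^2\le2y.$$

The matrix $V'$ is real, so $\|V'\|_2^2=\|\Delta'\|_2\le2\kappa$. Thus $\|V'\|_2\le\kappa$ and $\|V\|_2\le2\kappa$. We also have $\|\Delta'^{-1}\|_2\le1$ and $\|\Delta^{-1}\|_2\le(1-2\alpha)^{-1}\le2$, which give $\|\Delta^{-1}-\Delta'^{-1}\|\le4y^2\le y$. Changing the three factors of (7) one at a time,

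$$\|H(M)-H(M')\|\le2\,(8\kappa y+2\kappa^2y+2\kappa y)\le14\kappa^2y.\tag{10}$$

**The product.** Let $Q(z)=\Phi(z/2)\Phi(-z/2)^\top$ and $\rho=1/(672\,\nu\kappa^4)$. By Proposition 3 and the bound on $\Delta'$, every pair has $\|\tilde U_i\|\le24\kappa^2u$.

On the disc $|z|\le\rho/u$, every reflection therefore has $y\le24\kappa^2\rho\le1/(8d)$. By (10), it is holomorphic in $z$ and within $1/(2\nu)$ of its value at $z=0$. That value is a real orthogonal matrix, and $Q(0)=I$. Expanding the product gives

$$\|Q(z)-I\|\le\left(1+\frac1{2\nu}\right)^\nu-1\le1.$$

On the same disc $\|zA\|\le2q\rho\le\frac12$, so $\|\exp(zA)-I\|\le1$.

**Order of contact.** By Propositions 2 and 3, $\Phi(z)=I+zA+z^2A_2+O(z^3)$ for some $A_2$. Orthogonality gives $A_2+A_2^\top=A^2$. Hence

$$Q(z)=I+zA+\tfrac{z^2}4\left(A_2+A^2+A_2^\top\right)+O(z^3)=\exp(zA)+O(z^3).$$

The function $Q(z)-\exp(zA)$ vanishes to order 3 at the origin and has norm at most 2 on the disc. For $u\le\rho$, the Schwarz lemma gives $\|Q(1)-\exp(A)\|\le2(u/\rho)^3$. Since $\nu\le144qd$ and $qdt\ge2$, both $1/\rho$ and $2/\rho^3$ are at most $(qdt)^c$ for an absolute constant $c$. ∎

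### A.2 Proof of Theorem 3

Let $h=\lfloor p/2\rfloor$, and let $X$ consist of the first $p$ columns of $I_n$. For $M\in\mathbb R^{h\times h}$, take

$$\xi=X\Omega,\qquad\Omega=\begin{bmatrix}0&-M^\top\\M&0\end{bmatrix},$$

adding a zero row and column to $\Omega$ if $p$ is odd. Then $A=X\Omega X^\top$.

Let $Y$ be the top left $h\times h$ block of $\mathcal R(X,\xi)$. The top left block of $\Omega^2$ is $-M^\top M$, and that of every odd power of $\Omega$ is zero. For the QR retraction, $Y=C^{-1}$, where $C^\top C=I+M^\top M$ is the Cholesky factorization. In all four cases $YY^\top=\varphi(M^\top M)$, with

$$\varphi(z)=\cos^2\sqrt z\ \ \text{(exponential)},\qquad\varphi(z)=\left(\frac{4-z}{4+z}\right)^2\ \ \text{(Cayley)},\qquad\varphi(z)=\frac1{1+z}\ \ \text{(polar, QR)}.$$

No Taylor coefficient of these functions vanishes. By (3), $YY^\top$ is a polynomial of degree at most $2D$ in $M$ and the $\sigma_j$. This is an identity of power series, so it also holds for complex $M$ near $0$.

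Let $k=2D+2$. Let $\mathcal Z\subset\mathbb C^{h\times h}$ be the common zero set of the homogeneous parts of degree $1,\dots,k$ of the $\sigma_j$. It contains $0$ and is defined by at most $sk$ equations, so its codimension is at most $sk$.

For $M\in\mathcal Z$, each $\sigma_j$ is constant along $\tau M$ up to $O(\tau^{k+1})$. Since $k>2D$, the coefficient of $\tau^k$ in $\varphi(\tau^2M^\top M)$ vanishes. This means that $(M^\top M)^{D+1}=0$.

The left-hand side is a product of $k$ matrices, each with the same kernel dimension as $M$. Therefore $\dim\ker M\ge h/k$ on $\mathcal Z$. Square complex matrices with a kernel of dimension at least $a$ form a variety of codimension $a^2$ [15, Proposition 12.2]. We conclude that $sk\ge(h/k)^2$. ∎

### A.3 Proof of Proposition 6

We use two classical facts.

- For every $k\ge3$, there are finite $k$-regular graphs of arbitrarily large girth [19].
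- For $n\ge p$, a linear space of real $n\times p$ matrices of rank at most $a$ has dimension at most $na$ [11].

Take a $k$-regular graph of girth greater than $2D$, and let $v$ be its number of vertices. Every non-backtracking walk with at most $2D$ edges is then a path, and so has distinct edges.

**Labeling the edges.** If the degree-$\ell$ part of $\sigma_j$ is $\sum c_{i_1\dots i_\ell}x_{i_1}\cdots x_{i_\ell}$, associate with it the multilinear form

$$\sigma_j^{(\ell)}(y_1,\dots,y_\ell)=\sum c_{i_1\dots i_\ell}\,y_{1,i_1}\cdots y_{\ell,i_\ell}.$$

We give each undirected edge $e$ a label $y_e\in\mathbb R^m$ such that $\operatorname{rank}\xi(y_e)>p/8$ and

$$\sigma_j^{(\ell)}(y_{e_1},\dots,y_{e_\ell})=0\tag{11}$$

for every $j$ and every directed path $e_1,\dots,e_\ell$ with $1\le\ell\le2D$.

Choose the labels one at a time. When labeling $e$, impose (11) for the paths through $e$ whose other edges are already labeled. These conditions are linear and homogeneous in $y_e$, because a path uses $e$ only once. Their number is at most

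$$s\sum_{\ell=1}^{2D}2\ell(k-1)^{\ell-1}\le4Ds\,k^{2D-1}\le s\,k^{2D}<\frac{np}8.$$

Since $m\ge p(n-1)/2\ge np/4$, the solutions form a space of dimension greater than $np/8$. By the second fact, one of them has $\operatorname{rank}\xi(y_e)>p/8$.

**The matrices.** Index rows and columns by the $kv$ directed edges, each carrying the label of its undirected edge. Define:

- $\Sigma_{ab}=1$ if $a\ne b$ and $a,b$ leave the same vertex, and $\Sigma_{ab}=0$ otherwise;
- $S$, the permutation matrix that reverses each edge;
- $Y_i$, the diagonal matrix with entries $y_{a,i}$.

Set $T_i=Y_iS\Sigma$.

*Item 1.* The matrix $\Sigma$ has $v$ diagonal blocks equal to $\mathbf 1\mathbf 1^\top-I_k$. Each block has the simple eigenvalue $k-1$, and its other eigenvalues are $-1$. Opposite edges have the same label, so $Y_iS$ is symmetric. Hence $\Sigma T_i=\Sigma(Y_iS)\Sigma$ is symmetric.

*Item 2.* The entry $(T_i)_{ab}$ equals $y_{a,i}$ if $b$ follows $a$ without backtracking, and is zero otherwise. Evaluate the degree-$\ell$ part of $\sigma_j$ at $T$. Its $(a,b)$ entry is the sum of $\sigma_j^{(\ell)}(y_{a_1},\dots,y_{a_\ell})$ over the non-backtracking walks $a=a_1,\dots,a_\ell,a_{\ell+1}=b$. For $1\le\ell\le2D$, every term vanishes by (11).

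*Item 3.* We have

$$\sum_i\xi_i\otimes T_i=\Big(\sum_i\xi_i\otimes Y_i\Big)(I_p\otimes S\Sigma).$$

The second factor is invertible. Up to a permutation of rows and columns, the first is block diagonal with the $kv$ blocks $\xi(y_a)$. Its rank therefore exceeds $kvp/8$. ∎
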